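# Effects of dimension on scaled SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal scaling is expected to free SGD from the Lipschitz constant of the gradient when the Hessian is almost diagonal. We determine how many iterations this takes. Let every Hessian of a convex function on $\mathbb R^n$ lie within a factor $\kappa$ of a diagonal matrix, which may vary arbitrarily from point to point. With mini-batches of polynomial size, the minimax number of iterations is
$$T_*=\min\Big\{n^{\frac{\sqrt\kappa-1}{2\sqrt\kappa}},\ (GR/\varepsilon)^{\frac23\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}}\Big\},$$
up to $T_*^{o(1)}$ and logarithms. Here $G^2$ bounds the second moment of the stochastic gradient, $R$ bounds the distance to a minimizer, and $\varepsilon$ is the accuracy. No smoothness constant appears. The upper bound is attained by a sign method with a Hutchinson-type curvature estimate and a separate momentum coefficient for each coordinate. The lower bound holds for all randomized methods, even with exact Hessians.

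## 1. Literature review

AdaHessian [1], OASIS [2] and their variance-reduced versions [3] divide the gradient by a running estimate of the Hessian diagonal. Pasechnyuk, Gasnikov and Takáč [4] proposed that such scaling removes the gradient Lipschitz constant $L$ when the Hessian is almost diagonal. Their bounds still involve a Lipschitz constant of the Hessian and quantities that depend on the trajectory. Other guarantees compete with the best *fixed* diagonal preconditioner [5, 6, 7], or bound the curvature through the gradient [8]. We ask what almost-diagonality gives on its own.

With stochastic gradients, the total sample size is polynomial in $1/\varepsilon$ for every method, so we count iterations. This is the parallel model of Nemirovski [9]. For general convex functions with $G=R=1$, the best bounds we know are $\widetilde O(\min\{\varepsilon^{-2},n^{1/3}\varepsilon^{-2/3},n\})$ and $\widetilde\Omega(\min\{\varepsilon^{-2},\sqrt n\})$ [10, 11, 12]. For almost diagonal Hessians we obtain matching exponents in every regime of $n$ and $\varepsilon$. They are below $1/2$ and $2/3$, respectively, for every $\kappa$.

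Several ingredients are borrowed:

- Gaussian smoothing is used in [10], and adaptive diagonal variances in [13].
- Multiplicative coordinate steps appear in Rprop [14] and in parallel packing algorithms [15].
- Proposition 4 uses Kahane's interpolation argument [16].
- The lower bound follows the hidden-chain scheme of [9], with a mask on distant queries in the spirit of [11].

## 2. One-step effects

Fix $\kappa>1$ and put
$$r=\sqrt\kappa,\qquad p=\frac{r-1}{r+1}.$$
Let $\mathcal D_\kappa$ be the class of $C^2$ functions such that, at every $x$, some diagonal $D(x)\succeq0$ satisfies
$$\boxed{D(x)\preceq\nabla^2f(x)\preceq\kappa D(x).}$$
This is a two-sided version of the inexactness assumption of [4]. If the Hessian is within a factor $1+\sigma$ of its own diagonal in both directions, one can take $r=1+\sigma$.

The admissible Hessians form a closed convex cone. Hence $\mathcal D_\kappa$ is closed under sums and averages. It is also closed under substitutions $t\mapsto x+\sum_jt_jy^j$ in which the vectors $y^j$ have disjoint supports.

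We minimize $f\in\mathcal D_\kappa$, which has a minimizer of norm at most $R$, to accuracy $\varepsilon\le GR/2$. The oracle returns unbiased gradients with second moment at most $G^2$. An *iteration* makes $B$ simultaneous queries at arbitrary points. Products $\circ$, quotients, powers and inequalities of vectors are coordinatewise.

Until Section 5 we normalize $G=R=1$. Let $f_0$ be the convolution of the objective with $N(0,\varepsilon^2I/n)$. It is $1$-Lipschitz with bounded higher derivatives, and we simulate its oracle by perturbing the queries. We now write $f=f_0+\frac\varepsilon2\|\cdot\|^2$. These replacements change the optimization error by at most $2\varepsilon$. The minimizer $x_*$ of $f$ has norm at most $2$.

The state of the method is $z=(x,\rho)$, where $\rho>0$ is the diagonal of the inverse preconditioner. With $\zeta\sim N(0,I)$ and $\mu=\varepsilon/n$, define the convex function
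$$F(z)=\mathbb Ef(x+\rho\circ\zeta)+\mu\sum_i\rho_i,\qquad \Delta(z)=F(z)-f(x_*).$$
Then
$$\Delta(z)\ge f(x)-f(x_*),\qquad \Delta(z)\ge\tfrac\varepsilon2\big(\|x-x_*\|^2+\|\rho\|^2\big).\tag{1}$$
The two parts of $\nabla F$ are $g=\mathbb E\nabla f(x+\rho\circ\zeta)$ and
$$d=\mu\mathbf 1+\mathbb E[\zeta\circ\nabla f(x+\rho\circ\zeta)]=\mu\mathbf 1+\rho\circ\mathbb E\operatorname{diag}\nabla^2f(x+\rho\circ\zeta)\ge\mu\mathbf 1 .$$
Thus $d$ is a finite-difference form of Hutchinson's estimate. We use the constants
$$\Lambda=4+2\sqrt{\ln(1/\mu)},\quad \Gamma=\kappa\Lambda^2,\quad \delta=\frac1{18r\Lambda},\quad \eta=\frac{\delta}{40\Gamma},\quad\gamma=\frac{\delta\eta}{10},\quad c_0=1-\frac1{2e}.$$

The first proposition takes the place of $L$-smoothness.

**Proposition 1.** *Let $\omega\in[0,1]^n$ and $\alpha\le1/(4\Gamma)$. If both components of $h\in\mathbb R^n\times\mathbb R^n$ are bounded in absolute value by $\alpha\,\omega\circ\rho$, then*
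$$F(z+h)\le F(z)+\langle\nabla F(z),h\rangle+2\Gamma\alpha^2\sum_i\omega_i\rho_id_i .$$

The second says that there is room for noise on the way to the minimizer, and that the coordinatewise Lipschitz constants are square-summable.

**Proposition 2.** *(a) For $u=x_*-x$, we have $\Delta(x+c_0u,\,2\delta c_0|u|)\le\frac34\Delta(z)+\varepsilon$.*

*(b) The numbers $G_i=\sup|\partial_if_0|$ satisfy $\sum_iG_i^2\le1$.*

The method works in epochs.

> **Algorithm 1 (one epoch).** Data: a state $(x,\rho)$, a length $T$, and temperatures $\tau\in\mathbb R^n_{>0}$. Set all ages $a_i=1$. Repeat $T$ times:
>
> 1. Form mini-batch estimates $\hat g,\hat d$. Let $S=\{i:|\hat g_i|+\tau_i/\rho_i\ge\delta\hat d_i\}$ be the *active set*.
> 2. For $i\in S$, set $x_i\leftarrow x_i-\eta\rho_i\operatorname{sign}\hat g_i$, then $\rho_i\leftarrow(1+\gamma)\rho_i$ and $a_i\leftarrow1$.
> 3. For $i\notin S$, set $\rho_i\leftarrow\beta_i\rho_i$ with $\beta_i=1-\dfrac{\gamma}{4a_i\ln(eT)}$, then $a_i\leftarrow a_i+1$.

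Call the estimates *accurate* if each of their coordinates has error at most $\delta\mu/10$. Put $\omega_i=1$ for active coordinates and $\omega_i=1/(4a_i\ln(eT))$ for the others. The *energy* of step $t$ is
$$E_t=\sum_i\omega_{t,i}\,\rho_{t,i}\,(|g_{t,i}|+d_{t,i}).$$

**Theorem 3 (Descent lemma).** *With accurate estimates,*
$$-E_t\le F(z_{t+1})-F(z_t)\le-\frac\gamma4E_t+\sum_{i\in S_t}\tau_i,\tag{2}$$
$$|g_{t,i}|+\tau_i/\rho_{t,i}\le2\delta d_{t,i}\qquad(i\notin S_t).\tag{3}$$
*If $0\le s\le t\le T$ and coordinate $i$ is active $j$ times during $[s,t)$, then*
$$\rho_{t,i}\ge\tfrac12(1+\gamma/2)^j\rho_{s,i},\qquad |x_{t,i}-x_{s,i}|\le2j\rho_{t,i}.\tag{4}$$

By (4), a coordinate can be active only polylogarithmically many times in an epoch.

## 3. Cumulative effects

Let $\phi\in\mathcal D_\kappa$ with $\phi(0)=0$. Call a vector $e\ge0$ a *$\lambda$-certificate* for $\phi$ if
$$\phi(y)\ge-\lambda-\langle e,y\rangle\qquad\text{for all }y\ge0 .$$
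For any convex function, the arithmetic mean of certificates is a certificate. In $\mathcal D_\kappa$ we can use the much smaller power mean of order $p<1$. The reason is that independent perturbations of the coordinates cost at most $\kappa$ times as much as a common perturbation.

**Proposition 4.** *Let $\phi$ be as above on $\mathbb R^k$, and put $C(t)=-\min_{0\le t'\le t}\phi(t')$. For independent standard normals $w_0,\dots,w_k$ and $v>0$, let $X_j=e^{vw_j-v^2/2}$ and $Y=e^{rvw_0-r^2v^2/2}$. Then, for every $s>0$,*
$$\mathbb E\,C(sX_1,\dots,sX_k)\ge\mathbb E\,C(sY\mathbf 1)\ge\mathbb P(sY\ge1)\,C(\mathbf 1).$$

**Proposition 5.** *Let $k\ge k_0(\kappa)$, and let $e^1,\dots,e^k$ be $\lambda$-certificates. Denote their coordinatewise largest and second largest entries by $e_{(1)}$ and $e_{(2)}$. Then $e_{(2)}+\xi e_{(1)}$ is a $k\lambda$-certificate, where $\xi=(\ln^3k/k)^{1/p}$.*

**Theorem 6.** *Let $K=2^{h^2}$ with an integer $h\ge h_0(\kappa)$. There is $\Theta=2^{O(h\log h)}=K^{o(1)}$ such that, for any $\lambda$-certificates $e^1,\dots,e^K$, the vector*
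$$\Theta\Big(\frac1K\sum_j(e^j)^p\Big)^{1/p}$$
*is a $K\lambda$-certificate.*

A coordinate that is active once in $K$ steps therefore contributes about $K^{-1/p}$ of its size, in place of $K^{-1}$. The schedule $1-\beta_i\propto1/a_i$ lets us apply Theorem 6 at every time scale of an epoch.

From now on $H$ is a fixed positive integer and $T=(2K)^H$. The symbol $\Pi$ denotes quantities bounded by $C\ln^C(nK/\varepsilon)$, where $C=C(\kappa,H)$.

**Proposition 7.** *Consider an epoch with accurate estimates in which each coordinate is active at most $b$ times, where $1\le b\le\Pi$. Put*
$$\bar E=\frac1T\sum_tE_t,\qquad u=x_*-x_0,\qquad m=\frac{\tau}{2\rho_T},\qquad Z=\Theta^{-H}(K^H/b)^{1/p}.$$
*There is a set $\mathcal T$ of steps, each with $E_t\le2^H\bar E$, such that*
$$\tfrac14\Delta(z_0)+c_0\langle m,|u|\rangle\le\frac{c_0}Z\langle m+\bar g,|u|\rangle+\Pi KT\bar E+\varepsilon.\tag{5}$$
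*Here $\bar g_i=\max\{|g_{t,i}|:t\in\mathcal T,\ i\in S_t\}$, and an empty maximum is zero.*

## 4. Synthesis

The complete method starts with one iteration that estimates the $i$-th partial derivative of $f_0$ at the two points $\pm50n/\varepsilon$ on the $i$-th axis, to accuracy $1/n$. Let $\hat G_i$ be the larger absolute value of the two estimates, plus $2/n$. Proposition 2(b) gives $\|\hat G\|\le4$.

Set $x=0$, $\rho=(\varepsilon/n)\mathbf 1$ and $U=1/A$. A *stage* consists of $J$ epochs with temperatures
$$\tau_i=\frac U2\Big(\frac1n+\frac{\hat G_i^2}{16}\Big),\qquad\text{so that}\qquad\sum_i\tau_i\le U .$$
After each stage, multiply $U$ by $1-1/(2A)$. Return $x$ once $AU\le\varepsilon$. The parameters $J=\Pi$ and $A=K\Pi$ are fixed in the proof. The method uses no function values and keeps $O(n)$ numbers between iterations.

In terms of $p$, the quantity in the abstract is
$$\boxed{T_*=\min\big\{n^{p/(1+p)},\ (GR/\varepsilon)^{2p/3}\big\}.}$$

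**Theorem 8 (Upper bound).** *For every $\kappa>1$ and $\nu>0$ there is $C$ with the following property. For every problem of Section 2, the method, with suitable parameters, finds an $\varepsilon$-minimizer with probability at least $0.9$ in at most*
$$C\,T_*^{1+\nu}\ln^C(2nGR/\varepsilon)$$
*iterations, with batch size at most $C(nGR/\varepsilon)^C$.*

## 5. Unavoidable effects

A *local oracle* returns the germ of $f$ at the query point. In particular, it gives the exact value, gradient and Hessian.

**Theorem 9 (Lower bound).** *For every $\kappa>1$ and $\nu\in(0,1)$ there is $c>0$ with the following property. Suppose a randomized method makes $T$ iterations of $B$ local queries each. Suppose it finds an $\varepsilon$-minimizer with probability at least $1/2$ for every $G$-Lipschitz $f\in\mathcal D_\kappa$ on $\mathbb R^n$ that has a minimizer of norm at most $R$. Then*
$$T+1\ge c\,T_*^{1-\nu}/\ln(2B).$$

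Together, the two theorems settle the question raised by [4] for convex problems. Scaling does remove $L$, and it needs no Lipschitz constant of the Hessian to do so. But for $r=1+\sigma$, high accuracy costs $n^{\sigma/(2+2\sigma)+o(1)}$ iterations, up to logarithms, however small $\sigma>0$ is. In the hard instances $LR^2/\varepsilon$ is polynomial in $n$. Hence no choice of preconditioner or momentum gives a bound polylogarithmic in $n$ and $LR^2/\varepsilon$.

The result has limits. The batch in Theorem 8 is large, and the constants depend on $\kappa$ and $\nu$, so no practical efficiency is claimed. For one exact gradient per iteration, Theorem 9 applies, but we do not prove a matching upper bound.

## Appendix A. Omitted proofs

### A.1. Proof of Proposition 1

Membership in $\mathcal D_\kappa$ gives $\nabla^2f_0\preceq\kappa\operatorname{diag}\nabla^2f_0$. So if both components of a direction $h'$ are bounded by a vector $v$, then
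$$\nabla^2F[h',h']\le\kappa\sum_iv_i^2\,\mathbb E\big[(1+|\zeta_i|)^2\partial_{ii}f_0\big]+2\varepsilon\|v\|^2 .$$
The integral of $\partial_{ii}f_0$ along any line parallel to the $i$-th axis is at most $2$. When $1+|t|>\Lambda$, the product of $(1+|t|)^2$ and the normal density at $t$ is at most $\mu/2$. Splitting the expectation at this threshold gives
$$\rho_i\,\mathbb E[(1+|\zeta_i|)^2\partial_{ii}f_0]\le\Lambda^2\rho_i\,\mathbb E\,\partial_{ii}f_0+\mu .$$
Therefore
$$\nabla^2F[h',h']\le\Gamma\sum_iv_i^2d_i/\rho_i.\tag{6}$$

Let $q(s)=\langle\nabla F(z+sh),(0,\omega\circ\rho)\rangle$ for $s\in[0,1]$. Along this segment the radii stay above $\rho/2$. By (6) and Cauchy–Schwarz, $q'\le2\Gamma\alpha q$, so $q\le2q(0)$. Applying (6) again gives $\nabla^2F(z+sh)[h,h]\le4\Gamma\alpha^2q(0)$. Taylor's formula finishes the proof. ∎

### A.2. Proof of Proposition 2

We first show that if $\phi\in\mathcal D_\kappa$ and $\nabla\phi(0)=0$, then
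$$\phi(e^{-1-a}\circ h)\le\phi(h)\qquad\text{whenever }\|a\|_\infty\le1/r.\tag{7}$$
Write $\nabla\phi(y)=My$, where $M$ is an average of Hessians and $D\preceq M\preceq r^2D$. Then $\|a\circ y\|_M\le r\|a\circ y\|_D\le\|y\|_M$, so $\langle\nabla\phi(y),y+a\circ y\rangle\ge0$. Hence $\phi(e^{-s(1+a)}\circ h)$ is nonincreasing in $s$, which proves (7).

(a) Apply (7) to $h\mapsto f(x_*-h)$, and then use convexity to halve the displacement. This gives
$$f(x_*-t\circ u)-f(x_*)\le\tfrac12\Delta(z)\qquad\text{whenever }|t_i-\tfrac1{2e}|\le\tfrac1{9r}\text{ for all }i.$$
Put $s=2\delta c_0|u|\le|u|/27$. If $\zeta$ is clipped to $[-\Lambda,\Lambda]^n$, then $x+c_0u+s\circ\zeta$ lies in this box. Undoing the clipping adds at most $\mu\|s\|_1$ to the mean of $f_0$, and at most $\frac\varepsilon2\|s\|^2$ to the mean of the quadratic term. So
$$\Delta(x+c_0u,s)\le\tfrac12\Delta(z)+2\mu\|s\|_1+\tfrac\varepsilon2\|s\|^2 .$$
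By (1), $\frac\varepsilon2\|u\|^2\le\Delta(z)$ and $\mu\|u\|_1\le\varepsilon\|u\|\le\varepsilon/2+\Delta(z)$. The claim follows.

(b) The function $\phi(h)=f_0(x+h)+f_0(x-h)$ is even and convex. Applying (7) with $a$ and $-a$ and taking half the difference of the two points gives $\phi(e^{-1}\sinh a\circ h)\le\phi(h)$. Thus $\phi(w)\le\phi(h)$ whenever $|w|\le|h|/(3r)$.

Let $f_\infty(y)=\lim_{t\to\infty}f_0(ty)/t$. Taking $x=h=ty$ yields
$$f_\infty(y+w)+f_\infty(y-w)\le2f_\infty(y)\qquad\text{for }|w|\le|y|/(3r).$$
So the convex function $f_\infty$ is locally affine in each open orthant, and hence linear on each closed orthant.

The number $G_i$ is the larger of the values of $f_\infty$ at the two unit vectors of the $i$-th axis. Choose $y_i=\pm G_i$ with the corresponding signs. Then $\|y\|^2=f_\infty(y)\le\|y\|$. ∎

### A.3. Proof of Theorem 3

Inequality (3) follows from accuracy and $d_i\ge\mu$.

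For an active coordinate put $s_i=\operatorname{sign}\hat g_i$. Accuracy gives $s_ig_i+\tau_i/\rho_i\ge0.8\,\delta d_i$ and $s_ig_i\ge|g_i|-0.2\,\delta d_i$. Hence
$$s_ig_i+\tau_i/\rho_i\ge\tfrac12|g_i|+0.3\,\delta d_i .$$
An active coordinate therefore contributes at most $-\frac\eta2\rho_i|g_i|-2\gamma\rho_id_i+\eta\tau_i$ to $\langle\nabla F(z_t),z_{t+1}-z_t\rangle$. An inactive one contributes $-\gamma\omega_i\rho_id_i$ and has $|g_i|\le d_i$.

Proposition 1 with $\alpha=\eta$ bounds the remainder by $\frac\gamma2\sum_i\omega_i\rho_id_i$. This proves the upper bound in (2). The lower bound follows from convexity.

Over a run of inactive steps, the product of the $\beta_i$ is at least $1-\gamma/4$, because $\sum_{a\le T}1/a\le\ln(eT)$. So
$$\rho_{t,i}\ge(1+\gamma)^j(1-\gamma/4)^{j+1}\rho_{s,i},$$
which gives the first part of (4). In particular, each earlier move of $x_i$ has length at most $2\eta\rho_{t,i}$. This gives the second part. ∎

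### A.4. Proof of Proposition 4

By adding a vanishing multiple of $\|t\|^2$ and using monotone convergence, we may assume that $\phi$ is strongly convex. Define
$$\phi_N(t)=\min_{t'\in\mathbb R^k}\Big\{\phi(t')+N\sum_j\big[(-t_j')_+^3+(t_j'-t_j)_+^3\big]\Big\}.$$
By the implicit function theorem, $\phi_N$ is $C^2$. Its Hessian is the quadratic form
$$a\mapsto\min_{a'}\big\{\langle(\nabla^2\phi+D_1)a',a'\rangle+\langle D_2(a'-a),a'-a\rangle\big\},$$
where $D_1,D_2\succeq0$ are the diagonal Hessians of the two penalties. Replacing $\nabla^2\phi$ by its diagonal lower bound turns this into a diagonal form $D'$ with $D'\preceq\nabla^2\phi_N\preceq\kappa D'$.

On the positive orthant we have $\min\phi\le\phi_N\le0$. So $(t'-t)_+$ is bounded at the minimizer, and the first two derivatives of $\phi_N$ are bounded there. Also $\phi_N\uparrow-C$ as $N\to\infty$.

Take independent Brownian motions $w_j(\cdot)$, and for $t\in[0,1]$ put
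$$Q_j(t)=s\,e^{vw_j(t)-v^2t/2}\;e^{rvw_0(1-t)-r^2v^2(1-t)/2}.$$
Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\phi_N(Q)=\frac{v^2}2\,\mathbb E\Big[\sum_jQ_j^2\,\partial_{jj}\phi_N(Q)-\kappa\langle\nabla^2\phi_N(Q)Q,Q\rangle\Big].$$
The first term in the bracket is at most $\kappa\langle D'Q,Q\rangle$, so the derivative is nonpositive. Comparing $t=0$ with $t=1$ and letting $N\to\infty$ proves the first inequality. The second holds because $C$ is nonnegative and nondecreasing. ∎

### A.5. Proof of Proposition 5

Fix $y\ge0$. Assign each coordinate to one index $j$ for which $e^j$ is largest there. This splits $y$ into pieces $y^j$ with disjoint supports. Apply Proposition 4 to
$$\tilde\phi(t)=\phi\Big(\sum_jt_jy^j\Big)+\Big\langle e_{(2)},\sum_jt_jy^j\Big\rangle .$$
Outside block $j$ we have $e^j\le e_{(2)}$. So the $j$-th certificate gives $C(t)\le\lambda+t_j\langle e_{(1)},y^j\rangle$.

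Use this with the index $j$ that minimizes $X_j$. By symmetry,
$$\mathbb EC(sX)\le\lambda+\frac sk\,\mathbb E\big[\min_jX_j\big]\,\langle e_{(1)},y\rangle .$$
Choose $w$ with $\mathbb P(w_0\ge w)=\ln^2k/k$, and set
$$v=\frac w{r-1},\qquad s=e^{r^2v^2/2-rvw}.$$
Then $\mathbb P(sY\ge1)\ge1/k$, so
$$-\tilde\phi(\mathbf 1)\le C(\mathbf 1)\le k\lambda+s\,\mathbb E\big[\min_jX_j\big]\,\langle e_{(1)},y\rangle .$$

It remains to show that $s\,\mathbb E\min_jX_j\le\xi$. Outside an event of probability at most $e^{-\ln^2k}$, some $w_j$ is at most $-w$. In that case
$$s\min_jX_j\le\exp\Big(\frac{(r^2-1)v^2}2-(r+1)vw\Big)=e^{-w^2/(2p)}.$$
The Gaussian tail estimate gives $e^{-w^2/2}=O(\ln^{5/2}k/k)$. By Cauchy–Schwarz, the exceptional event contributes at most $s\,e^{v^2/2-(\ln^2k)/2}$. This is smaller than every power of $1/k$, because $w^2=O(\ln k)$. The required bound follows for large $k$. ∎

### A.6. Proof of Theorem 6

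Put $k=2^h$, so that $K=k^h$. Let $V_0$ be uniform on $e^1,\dots,e^K$. Obtain $V_{l+1}$ by applying Proposition 5 to $k$ independent copies of $V_l$. Every value of $V_h$ is a $K\lambda$-certificate, hence so is $\mathbb EV_h$.

Fix a coordinate and let $X_l$ be that coordinate of $V_l$. The case $X_0\equiv0$ is trivial, so normalize $\mathbb EX_0^p=1$. Define
$$\ell=2\ln^3k=2k\xi^p,\qquad t_l=(k\ell^l/\xi)^{1/p},\qquad Y_l=(X_l-t_l)_+ .$$
We prove by induction that $\mathbb EY_l^p\le\ell^l$. This bound implies $\mathbb P(Y_l>t_l)\le\xi/k$.

Since $t_{l+1}\ge3t_l$, the order statistics of the $k$ copies satisfy
$$Y_{l+1}\le(X_{(2)}-2t_l)_++\xi Y_{(1)}.$$
The first term is nonzero only when two copies of $Y_l$ exceed $t_l$, and it is then bounded by either of them. Hence, for $q\in\{p,1\}$,
$$\mathbb EY_{l+1}^q\le\big(k^2\,\mathbb P(Y_l>t_l)+k\xi^q\big)\,\mathbb EY_l^q\le2k\xi^q\,\mathbb EY_l^q .$$
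The case $q=p$ completes the induction.

For $q=1$, note that $X_0\le K^{1/p}$, so $\mathbb EX_0\le K^{1/p-1}$. Therefore
$$\mathbb EX_h\le t_h+(2k\xi)^hK^{1/p-1}=t_h+(2\ln^{3/p}k)^h=2^{O(h\log h)}.\qquad∎$$

### A.7. Proof of Proposition 7

Choose signs $\varsigma_i\in\{\pm1\}$ with $\varsigma\circ|u|=u$. Put
$$\iota y=(\varsigma\circ y,\,2\delta y),\qquad\phi_t(y)=F(z_t+\iota y)-F(z_t)-\langle m,y\rangle .$$
Up to an affine term, $\phi_t$ is an average of diagonal substitutions into $f$. So $\phi_t\in\mathcal D_\kappa$.

By (4), $m\le\tau/\rho_t$. Convexity and (3) then show that
$$e_t=(|g_t|+m)\circ\mathbf 1_{S_t}$$
is a $0$-certificate for $\phi_t$.

**Moving a certificate.** Let $e$ be a $\lambda$-certificate for $\phi_t$. Put $\theta=1/(8\Gamma b)$, and for a point $\hat z$ let $z'=z_t+\theta(z_t-\hat z)$. Convexity gives
$$(1+\theta)F\big(z_t+\tfrac\theta{1+\theta}\iota y\big)\le F(z')+\theta F(\hat z+\iota y).$$
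Hence, for $y\ge0$,
$$F(\hat z+\iota y)\ge F(z_t)-\frac{2\lambda+F(z')-F(z_t)}\theta+\langle m-e,y\rangle.\tag{8}$$

Take $\hat z=z_s$ with $s\le t$. In a coordinate that is inactive throughout $[s,t)$, the point $z'$ differs from $z_t$ only by a smaller positive radius. This cannot increase $F$. Every other coordinate has age at most $t-s$, and by (4) it is displaced by at most $\rho_{t,i}/(4\Gamma)$. Proposition 1 gives
$$F(z')-F(z_t)\le4(t-s)\ln(eT)\,E_t.\tag{9}$$
For $\hat z=(x_0,0)$, Proposition 1 applies to all coordinates and gives (9) with $T$ in place of $t-s$.

**Induction over time scales.** Put $\Xi=2^{H+3}\ln(eT)/\theta$. Let $W$ be a window of $(2K)^j$ consecutive steps, with $j\le H$ and mean energy $E_W$. We claim that $W$ contains a set $\mathcal T_W$ of $K^j$ steps, each with $E_t\le2^jE_W$, such that
$$\Theta^j\Big(K^{-j}\sum_{t\in\mathcal T_W}e_t^p\Big)^{1/p}$$
is a $(\Xi^jK|W|E_W)$-certificate for $\phi_s$, where $s=\min\mathcal T_W$.

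The case $j=0$ was shown above. For the step from $j$ to $j+1$, cut $W$ into $2K$ equal windows. Select $K$ of them with mean energy at most $2E_W$, and let $\mathcal T_W$ be the union of their sets.

Each selected window has a certificate with $\lambda\le\Xi^j|W|E_W$. Move it to $s=\min\mathcal T_W$ by (8) and (9), noting that $F(z_s)-F(z_t)\le|W|E_W$ by (2). Its parameter becomes at most
$$\Big(\frac{2\Xi^j+2^{H+2}\ln(eT)}\theta+1\Big)|W|E_W\le\Xi^{j+1}|W|E_W .$$
Theorem 6 now proves the claim.

**Conclusion.** Take $W$ to be the whole epoch. Each coordinate is nonzero in at most $b$ of the vectors $e_t$, so the resulting certificate is at most $(m+\bar g)/Z$.

Apply (8) with $\hat z=(x_0,0)$ and $y=c_0|u|$. By Proposition 2(a), the left side is at most $f(x_*)+\frac34\Delta(z_0)+\varepsilon$. By (2), $F(z_t)\ge F(z_0)-T\bar E$. Since $\Xi^H/\theta=\Pi$, this gives (5). ∎

### A.8. Proof of Theorem 8

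The contributions of $f_0$ to $\hat g_i$ and $\hat d_i$ have variance at most $1/B$, and the other contributions are computed exactly. By Chebyshev's inequality and a union bound, a polynomial batch makes all estimates accurate with probability $0.9$. We work on this event, with $K$ larger than a suitable constant.

We prove that every stage starts with
$$\Delta\le2AU+180\varepsilon.\tag{10}$$
This holds initially. Assume it at the start of some stage.

**A priori bounds.** By (2), $\Delta\le182+JT$ during the stage, so (1) bounds $x$ and $\rho$ from above. A coordinate with $\rho_i\le\tau_i$ is active. Hence $\rho_i\ge\varepsilon/(4An)$ throughout the run.

These bounds are polynomial in $nK/\varepsilon$. By (4), each coordinate is therefore active at most $b=\Pi$ times per epoch. Taking $A\ge Jb$ and using (2) again gives $\Delta\le183$.

Let $\mathbf e_i$ be the $i$-th unit vector and $M=50n/\varepsilon$. Convexity and the Lipschitz property give
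$$\pm\partial_if_0(y)\le\frac{f_0(y\pm M\mathbf e_i)-f_0(y)}M\le\pm\partial_if_0(\pm M\mathbf e_i)+\frac{2\|y\|}M .$$
By (1), $\mathbb E\|x_t+\rho_t\circ\zeta\|\le22/\sqrt\varepsilon$. Therefore
$$|g_t|\le\hat G+\varepsilon|x_t|.\tag{11}$$

If the stage decreases $F$ by at least $U$, then (10) holds for the next value of $U$. Assume it does not. Then (2) gives $T\bar E\le\Pi U$ in every epoch of the stage.

**Choice of $K$.** Take the smallest admissible $K$ such that $Z\ge\Pi$ and
$$TZ\ge\Pi n\qquad\text{or}\qquad Z^{3/2}\ge\Pi/\varepsilon,\tag{12}$$
where these factors $\Pi$ are large enough for the estimates below. We have $Z=T^{1/p-o(1)}/\Pi$, and consecutive admissible values of $T$ differ by a factor $T^{o(1)}$. Thus
$$T\le C\,T_*^{1+1/H}\ln^C(2n/\varepsilon).$$

**One epoch.** Define
$$V(z)=\sum_i\tau_i\,|x_{*,i}-x_i|/\rho_i .$$
By (4), $\langle m,|u|\rangle\ge\frac12V(z_T)-bU$ and $m\le\tau/\rho_0$. The definition of $E_t$ and (4) also give
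$$\rho_{0,i}\bar g_i\le2^{H+1}\bar E\le\Pi U/T,\qquad\sum_i\rho_{0,i}\bar g_i\le2T\bar E\le\Pi U.\tag{13}$$
Let $I=\{i:\rho_{0,i}\bar g_i>Z\tau_i/8\}$. For $Z\ge8$,
$$Z^{-1}\langle m+\bar g,|u|\rangle\le\tfrac14V(z_0)+Z^{-1}\|\bar g_I\|\,\|u\|.$$

In the first case of (12), the set $I$ is empty, by (13) and $\tau_i\ge U/(2n)$.

In the second case, (13) and $\tau_i\ge U\hat G_i^2/32$ give $\|\hat G_I\|^2\le\Pi/Z$. So, by (1),
$$Z^{-1}\|\hat G_I\|\,\|u\|\le\varepsilon\|u\|\le\tfrac1{16}\Delta(z_0)+8\varepsilon .$$
For the other term in (11), we have $\max_t|x_t|\le|x_T|+2b\rho_T$ by (4), and $\Delta(z_T)\le\Delta(z_0)+bU$ by (2). Hence (1) gives
$$Z^{-1}\varepsilon\,\big\|\max_t|x_t|\big\|\,\|u\|\le\frac\Pi Z\big(\Delta(z_0)+U+\varepsilon\big)\le\tfrac1{16}\big(\Delta(z_0)+U+\varepsilon\big).$$

In both cases, (5) becomes
$$\tfrac18\Delta(z_0)+\tfrac12V(z_T)\le\tfrac14V(z_0)+c_1,\qquad c_1=\Pi KU+11\varepsilon.\tag{14}$$

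**The whole stage.** At the start of the stage, $V$ is polynomially bounded. By (14), for a suitable $J=O(\ln(nK/\varepsilon))$ the last epoch starts with $V\le\varepsilon+4c_1$. Applying (14) to that epoch shows that it starts with $\Delta\le2\varepsilon+16c_1$.

The last epoch adds at most $bU$. So, for a suitable $A=K\Pi$, the stage ends with $\Delta\le AU+180\varepsilon$. This proves (10) for the next stage.

There are $O(A\ln(2/\varepsilon))$ stages, hence $K\Pi T\le\Pi T^{1+1/H}$ iterations. The final error for the original objective is at most $184\varepsilon$. Rescale $\varepsilon$ and take $H$ large in terms of $\nu$. ∎

### A.9. Proof of Theorem 9

Fix $q\in(1,r)$ and a large integer $N$. Constants may depend on $q$ and $r$. The notation below is local to this proof. Put
$$Z=4(8N)^{\frac{q+1}{q-1}},\qquad\Lambda=1+\ln(1+2Z^3).$$

**The chain.** Let $\varphi$ be a $C^2$ function with $0\le\varphi''\le1$, with $\varphi(t)=-1-t$ for $t\le-2$, and with $\varphi(t)=0$ for $t\ge0$. Put $\ell(t)=(3+t+\varphi(t))/4$. This function is nondecreasing, is at least $1/2$, and has $\ell(1)=1$. For $z\in\mathbb R^N$ define
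$$W(z)=\min_c\Big\{-c+\frac1{q+1}\Big[(c-8N)_+^{q+1}+\sum_{k=1}^N\frac{(c-k)_+^{q+1}}{\ell(z_k)^{q-1}}\Big]\Big\}.$$
At the minimizer write $y_k=(c-k)_+$, $\ell_k=\ell(z_k)$ and $\pi_k=y_k^q\ell_k^{1-q}$. The optimality condition is
$$(c-8N)_+^q+\sum_k\pi_k=1 .$$
It gives $c\le9N$, $-c\le W\le0$ and $y_k/\ell_k\le2$. By the implicit function theorem, $W$ is $C^2$.

If $z_k<1$, then $\pi_k\le1$ forces $c\le k+1$. Let $W_j$ denote the same minimum with the sum stopped at $j$. We obtain
$$z_k<1\text{ for some }k\le j\quad\Longrightarrow\quad W=W_j\text{ near }z\ \text{ and }\ W(z)\ge-2N.\tag{15}$$

Let $D_W$ be the diagonal matrix with entries $\frac{q(q-1)}{q+1}\pi_ky_k(\ell_k'/\ell_k)^2$. Differentiation gives
$$\partial_kW=-\frac{q-1}{q+1}\,\frac{\pi_ky_k\ell_k'}{\ell_k},\qquad\nabla^2W=D_W-\frac{aa^\top}{\alpha}-D_- .$$
Here $a_k=(q-1)\pi_k\ell_k'/\ell_k$ and $\alpha\ge q\sum_{y_k>0}\pi_k/y_k$. The matrix $D_-$ is diagonal, with entries $\frac{q-1}{q+1}\pi_ky_k\ell_k''/\ell_k\in[0,\varphi''(z_k)]$. In particular $\|\nabla W\|\le1$. Cauchy–Schwarz gives
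$$\frac{aa^\top}\alpha\preceq(1-q^{-2})D_W,\qquad\nabla W\nabla W^\top\preceq9N\,D_W.\tag{16}$$

**The mask.** Let $\psi$ be even and $C^2$, with $\psi(0)=0$ and
$$\psi''(t)=\frac1{Z\Lambda(1+|t|)}\qquad(|t|\le Z^3).$$
Beyond $Z^3$, let $\psi''$ be nonnegative and bounded by the same expression, and let it vanish for $|t|\ge2Z^3$. Then
$$|\psi'|\le\frac1Z,\qquad\psi'(Z)\ge\frac1{4Z},\qquad\psi(1)\ge\frac1{3Z\Lambda}.$$
On $[-Z^3,Z^3]$ we have $\psi(t)\ge t\psi'(t)/2$, which gives $\psi'^2\le2\Lambda\psi\psi''$.

Put $M=C_1\Lambda N$ with a large constant $C_1$. Let $n_0=N+\lceil12MZ\Lambda\rceil$ and $\Psi(x)=\sum_{i\le n_0}\psi(x_i)$. Let $\chi$ be the square of a smooth nonincreasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Then $|\chi'|\le C\sqrt\chi$.

For a uniformly random sequence $I=(i_1,\dots,i_N)$ of distinct indices, define
$$f(x)=\sum_{i\le n_0}\varphi(x_i)+\Psi(x)+\chi\big(\Psi(x)/M\big)\,W(x_{i_1},\dots,x_{i_N}).$$

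**Membership in the class.** By (16), the terms of $\nabla^2f$ that contain no derivative of $\chi$ sum to a matrix between $D$ and $q^2D$, where
$$D=\operatorname{diag}(\varphi''(x_i))-\chi D_-+\nabla^2\Psi+q^{-2}\chi D_W\succeq0 .$$
The remaining terms are
$$\frac{\chi'W}M\nabla^2\Psi+\frac{\chi''W}{M^2}\nabla\Psi\nabla\Psi^\top+\frac{\chi'}M\big(\nabla\Psi\nabla W^\top+\nabla W\nabla\Psi^\top\big).$$
They vanish unless $\Psi\le2M$. For large $N$, that inequality implies $\|x\|_\infty\le Z^3$, and hence $\nabla\Psi\nabla\Psi^\top\preceq4\Lambda M\,\nabla^2\Psi$.

Together with (16), $|W|\le9N$ and $|\chi'|\le C\sqrt\chi$, this places the sum of the remaining terms between $\pm CC_1^{-1/2}D$. Since $q^2<\kappa$, a large enough $C_1$ gives $f\in\mathcal D_\kappa$. Also $\|\nabla f\|\le3\sqrt{n_0}$.

**The minimizer.** At $x=Z\mathbf 1_I$ we have $\Psi\le N$, and the choice $c=8N$ gives $W\le-7N$. So $\min f\le-6N$.

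The function $f\ge\Psi-9N$ is coercive, and any minimizer has $\Psi\le9N<M$. There $\chi=1$ locally, the coordinates outside $I$ vanish, and the coordinates $z_k=x_{i_k}$ are nonnegative. If $z_k\ge Z$, stationarity gives
$$\frac1{4Z}\le\psi'(z_k)=|\partial_kW|\le\frac{y_k^{q+1}\ell_k^{1-q}}{z_k}\le\frac{(9/8)^{q+1}}{z_k}.$$
Hence the minimizer has norm $O(\sqrt N\,Z)$.

**Information.** Put $j=\lceil\log_2(10BN)\rceil$ and suppose $(T+1)j\le N$. Fix the random seed of the method, and treat its output as a query in iteration $T+1$.

Consider the simulated run that answers iteration $t$ using $W_{tj}$ in place of $W$. Its queries in iteration $t$ depend only on $i_1,\dots,i_{(t-1)j}$.

A query with $\Psi\le2M$ has at most $6MZ\Lambda\le(n_0-N)/2$ coordinates that are at least $1$. The conditional probability that these include all of $i_{(t-1)j+1},\dots,i_{tj}$ is at most $2^{-j}$. So, with probability at least $0.9$, this happens for no query.

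On that event, every query either has $\Psi>2M$, where the chain is invisible, or satisfies the hypothesis of (15) with index $tj$. The simulated and real runs then coincide. The output has $f\ge-2N$, so its error is at least $4N$. Averaging over the seed gives a fixed $I$ on which the method has this error with probability at least $0.9$.

**Scaling.** Rescaling the argument and the values preserves $\mathcal D_\kappa$, and so does adding unused coordinates. The construction therefore applies whenever
$$n\ge n_0,\quad n_0=O(\Lambda^2NZ),\qquad\text{and}\qquad\frac{GR}\varepsilon\ge C\,\frac{\sqrt{n_0}\,\sqrt N\,Z}N,$$
where the last expression is $O(\Lambda Z^{3/2})$.

As $q\uparrow r$, the exponent $\frac{q+1}{q-1}$ in the definition of $Z$ tends to $1/p$. For $q$ close enough to $r$, we may thus take $N\ge cT_*^{1-\nu/2}$. A successful method must have $T+1>N/j$, which is the claimed bound. Bounded values of $T_*$ are covered by decreasing $c$. ∎
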